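# JOINT INFERENCE FOR LOCATION AND SIZE OF A SMOOTH REGRESSION PEAK UNDER EVERY RANDOM DESIGN THAT ACCUMULATES AT THE PEAK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m(x)=E(Y\mid X=x)$, $x\in\mathbf R$, have a well-separated maximum at $\theta$ with $m''(\theta)<0$, and let $m$ be $k$ times continuously differentiable near $\theta$ for a known $k\ge3$. Under second-moment conditions on the errors, we find the joint limit law of local least squares estimators of $\theta$ and $m(\theta)$. About the law of $X$ we assume only that $\theta$ is an accumulation point of its support; otherwise neither parameter is identifiable. The location error is asymptotically normal. The size error is a normal term plus a chi-square term, and we determine when the latter is negligible. One simultaneous confidence region is asymptotically exact for all these designs. For normal errors, both rates and the area of the region (enlarged by a bias allowance) are optimal up to constants for each design. If the distribution function of $X$ has a positive derivative at $\theta$, the estimators are asymptotically normal, centered and independent. The window is data-dependent and slightly randomized; sample splitting can replace the randomization.

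**AMS Subject Classification:** 62G08, 62G15, 62G20.

**Key words and phrases:** Nonparametric regression, random design, mode, singular design, local polynomials, simultaneous confidence region, modulus of continuity.

## 1. INTRODUCTION

Consider real random variables $X$ and $Y$ with *regression function*

$$m(x):=E(Y\mid X=x),$$

and call the law $\mu$ of $X$ the *design*. From $n$ independent copies of $(X,Y)$ we want to infer, simultaneously, the location $\theta$ and the size $m(\theta)$ of the highest peak of $m$.

Ziegler (2004, Theorem 3.9 and Corollary 3.10) proved that estimators based on the Nadaraya–Watson curve are jointly asymptotically normal and independent, with rates $n^{-2/7}$ and $n^{-3/7}$, for bandwidths of plug-in type. His theorem needs a design density that is bounded away from zero and infinity and has, like $m$, three continuous derivatives near $\theta$.

We keep the smoothness assumption on $m$ and change the estimator. The design conditions are replaced by the single requirement that the support of $\mu$ accumulate at $\theta$, which is necessary for identifiability. Thus $\mu$ may be discrete, singular, one-sided or arbitrarily thin near $\theta$, and it is unknown. For errors that are uniformly square integrable near $\theta$, with variance continuous and positive at $\theta$, we prove the following.

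* The two estimators have an explicit joint limit law (Theorem 3.4). It can be non-normal in the size, and Corollary 3.5 gives the exact condition for the non-normal term to vanish.
* Joint normality and independence hold at the classical rates, without asymptotic bias, once the distribution function of $X$ has a positive derivative at the one point $\theta$ (Corollary 3.6).
* A single confidence region for $(\theta,m(\theta))$ is asymptotically exact in all cases (Theorem 3.7).
* For normal errors and each fixed design, the two rates are locally minimax, and the region with a bias allowance has the smallest possible order of area (Theorem 3.8). This area can be smaller than the product of the two rates by a power of $n$.

The covariate is one-dimensional, the peak is nondegenerate, and the smoothness order is given. Optimality is meant up to constants. Data-dependent tuning is handled without a functional limit theorem, and we do not claim one.

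For regular fixed designs, joint normality with estimated bandwidths is due to Müller (1989); Facer and Müller (2003) treat several covariates. Minimax rates under random design were obtained by Tsybakov (1990) and Akhavan et al. (2022), in any dimension, for regular design densities. Cai et al. (2023) give function-specific bounds for the minimizer and the minimum of a convex function, in white noise and for equidistant designs.

Irregular designs have been studied for the value of $m$ at a *given* point. Hall et al. (1997), Guerre (2000) and Gaïffas (2005) allow the density to vanish or explode there. Beyond Lipschitz smoothness, the rates of Gaïffas require a regularly varying density. Schafgans and Zinde-Walsh (2026) treat kernel regression with singular regressors. We know of no limit theorem or optimality result for the peak that dispenses with regularity of the design.

Section 2 defines the procedure and lists the conditions. Section 3 contains the results and their proofs. Three classical facts about polynomials are recalled in the Appendix.

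## 2. FRAMEWORK

Fix an integer $k\ge3$ and a compact interval $J$ in which the peak is sought. Let $\mathcal P_j$ be the polynomials of degree at most $j$. For $B\subset\{1,\dots,n\}$ put

$$\|f\|_B^2:=\sum_{i\in B}f(X_i)^2,\qquad d_j(B):=\min\{\|p\|_B:\ p\text{ monic of degree }j\}.$$

With $N(x,r):=\{i:|X_i-x|\le r\}$, the *bandwidth* at $x$ for the scaling parameter $s>0$ is

$$h(x,s):=\min\{r>0:\ r\,d_{k-1}(N(x,r))\ge s\}.\tag{1}$$

It is finite when there are $k$ distinct design points. Since $d_{k-1}(B)$ increases with $B$,

$$|h(x,s)-h(x',s)|\le|x-x'|,\qquad \min(1,s)\le \frac{h(x,s)}{h(x,1)}\le\max(1,s).\tag{2}$$

The estimators are built in three steps. Ties are resolved by taking the leftmost point or the smallest index. If a step cannot be carried out, the output is arbitrary; this will have probability tending to zero.

*Step 1 (pilot).* Cut $J$ into $\lceil n^{1/4}\rceil$ equal cells. Among the cells with at least $n^{2/3}$ observations take the one with the largest mean response, and let $\theta^0$ be its midpoint.

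For $x\in\mathbf R$ let $r(x)$ be the power of two in $[2h(x,1),4h(x,1))$, and let $z(x)$ be the multiple of $r(x)$ nearest to $x$. Let $D(x)$ be the slope at $x$ of the least squares polynomial of degree $k-1$ on $N(z(x),r(x))$. The pilot $\tilde\theta$ is the boundary point of $\{D>0\}$ nearest to $\theta^0$.

*Step 2 (center and scale).* Let $S_n>0$ be a statistic, let $\delta_0>0$ be fixed, and let $U_1,U_2$ be uniform on $[-1,1]$, independent of each other and of the data. Put

$$t:=\tilde\theta+h(\tilde\theta,1)^{9/8}U_1,\qquad s:=S_ne^{\delta_0U_2},\qquad h:=h(t,s).$$

*Step 3 (fit).* Let $A_0$ contain all $i$ with $|X_i-t|<h$. Add indices with $|X_i-t|=h$, one at a time, until $h\,d_{k-1}(A_0)\ge s$. Next go through the indices with $|X_i-t|\ge2h$ in order of increasing distance, and collect them in $A_1$ until

$$\sum_{i\in A_1}|X_i-t|^{2k}\ge s^2 .$$

Let $\bar h$ be the largest distance used, and let $\hat m\in\mathcal P_k$ be the least squares polynomial on $A:=A_0\cup A_1$. Define

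$$\hat\theta:=\operatorname*{arg\,max}_{|x-t|\le h}\hat m(x),\qquad \hat M:=\hat m(\hat\theta),\qquad \hat\sigma^2:=\frac1{|A|}\sum_{i\in A}(Y_i-\hat m(X_i))^2 .$$

Standard errors are computed as in a linear model. Let $q=(q_0,\dots,q_k)$ be an orthonormal basis of $(\mathcal P_k,\|\cdot\|_A)$. Let $\Sigma(x)$ be the Gram matrix of the linearly independent vectors $q(x),q'(x)\in\mathbf R^{k+1}$, and define the functions

$$\tau_0:=|q|,\qquad\tau_1:=|q'|,\qquad\rho:=\frac{\langle q,q'\rangle}{\tau_0\tau_1},\qquad\tau_*:=\tau_0\sqrt{1-\rho^2}.$$

Put $\Delta(x,y):=|\Sigma(x)^{-1/2}(\hat m(x)-y,\ \hat m'(x))^{\mathsf T}|$. For $0<\alpha<1$ and a bias allowance $L\ge0$, the confidence region is

$$\mathcal R_L:=\{(x,y):\ |x-t|\le h,\ \Delta(x,y)\le\hat\sigma\sqrt{2\log(1/\alpha)}+2Ls\}.\tag{3}$$

**Remarks on the construction.** (i) Choosing the bandwidth from the observed design follows Guerre (2000) and Gaïffas (2005). Their rule counts design points, whereas (1) also measures their spread. The set $A_1$ supplies just enough information on the leading coefficient. Fitting this coefficient and including its variance resembles the robust bias correction of Calonico et al. (2014).

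(ii) A polynomial fit around a pilot was used by Belitser et al. (2012), who may choose new design points. The randomization in Step 2 plays the part of Le Cam's discretization of preliminary estimators. The region (3) inverts linear-model tests in the manner of Box and Hunter (1954).

**Conditions.** Write $\varepsilon:=Y-m(X)$.

**(S)** For all $\eta>0$, $\sup\{m(x):x\in J,|x-\theta|>\eta\}<m(\theta)$. On a compact interval $I\subset J$ with $\theta$ in its interior, $m$ is $k$ times continuously differentiable, and $\lambda:=-m''(\theta)>0$.

**(N)** $E\varepsilon^2<\infty$, the function $E(\varepsilon^2\mid X=\cdot)$ is continuous at $\theta$ with value $\sigma^2>0$, and $\sup_{x\in I}E(\varepsilon^21_{\{|\varepsilon|>K\}}\mid X=x)\to0$ as $K\to\infty$.

**(D)** $\mu\{x:0<|x-\theta|<\eta\}>0$ for all $\eta>0$.

We shrink $I$ so that $m''\le-\lambda/2$ on $I$.

To obtain locally uniform statements, we allow the data to be $Y_i=m_n(X_i)+\varepsilon_i$, with the law of $(X,\varepsilon)$ fixed. We call $m_n=m+u_n$ an *$L$-sequence* if

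$$u_n\in C^k(\mathbf R),\qquad\|u_n\|_\infty\to0,\qquad\limsup_n\|u_n^{(k)}\|_\infty\le L .$$

The constant sequence $m$ is a $0$-sequence. By the Landau–Kolmogorov inequality, $\|u_n^{(j)}\|_\infty\to0$ for $j<k$. So for large $n$ we have $m_n''\le-\lambda/3$ on $I$, and $m_n$ has a unique maximizer $\theta_n$ on $J$, with $\theta_n\to\theta$. Put $M_n:=m_n(\theta_n)$. On the tuning statistic, which may be a constant, we impose the condition used by Ziegler:

**(T)** $S_n\xrightarrow{P}s_0\in(0,\infty)$ along the sequence under consideration.

**Rates.** These are moduli of continuity in the sense of Donoho (1994). With $\|u\|_{C^k}:=\max_{j\le k}\|u^{(j)}\|_\infty$, let

$$\mathcal U_n:=\Big\{u\in C^k(\mathbf R):\ \|u\|_{C^k}\le1,\ n\!\int u^2d\mu\le1\Big\},$$

$$a_n(x):=\sup_{u\in\mathcal U_n}u'(x),\qquad b_n(x):=\sup_{u\in\mathcal U_n}u(x),\qquad w_n(x):=\sup_{u\in\mathcal U_n,\ u'(x)=0}u(x).$$

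All three are positive, and constant functions show that $w_n\ge n^{-1/2}$. Finally put

$$a_n:=a_n(\theta),\qquad b_n:=b_n(\theta),\qquad V_n:=a_n\sup_{|x-\theta|\le a_n}w_n(x).$$

Examples are computed in Remark 3.9 (i).

## 3. JOINT LIMIT THEOREMS AND OPTIMAL CONFIDENCE REGIONS

We write "w.h.p." for "with probability tending to one", and $\xi_n\asymp_P\eta_n$ if both ratios are $O_P(1)$. The letter $C$ denotes constants that do not depend on $n$. We fix a smooth function $0\le\varphi\le1$ with support in $(-1,1)$ and $\varphi=1$ on $[-\frac12,\frac12]$.

The first result is deterministic. It replaces the convergence of the local design matrix, which is not available under (D) alone.

**PROPOSITION 3.1.** *Suppose that $A$ can be formed and $\bar h^k\le s$.*

(i) *There is a $C$ depending only on $k$ such that, for $p\in\mathcal P_k$, $0\le l\le k$ and $x\in\mathbf R$,*

$$|p^{(l)}(x)|\le Cs^{-1}(h+|x-t|)^{k-l}\|p\|_A .$$

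*In particular, $\|\cdot\|_A$ is a norm on $\mathcal P_k$, and $|q^{(l)}(x)|\le Cs^{-1}(h+|x-t|)^{k-l}$.*

(ii) *Let $f\in C^k[t-\bar h,t+\bar h]$, let $\Omega$ be the oscillation of $f^{(k)}$ on this interval, and let $|x_0-t|\le h$. There is a $p_f\in\mathcal P_k$ with the same value and slope as $f$ at $x_0$ such that*

$$\|f-p_f\|_A\le s\Omega,\qquad\sup_{|x-t|\le h}|f''(x)-p_f''(x)|\le(2h)^{k-2}\Omega .$$

*Proof.* Letting $r\uparrow h$ in (1) shows that $hd_{k-1}\le s$ for the open window. By Lemma A1, one more point raises $d_{k-1}^2$ by at most $(2h)^{2k-2}$. Since $(2h)^k\le\bar h^k\le s$, the two stopping rules give

$$s^2\le h^2d_{k-1}(A_0)^2\le\tfrac54s^2,\qquad s^2\le\sum_{i\in A_1}|X_i-t|^{2k}\le2s^2 .\tag{4}$$

Moreover,

$$\tfrac12|X_i-t|\le|X_i-z|\le\tfrac32|X_i-t|\qquad(i\in A_1,\ |z-t|\le h).\tag{5}$$

Let $\pi_0,\dots,\pi_k$ be the polynomials of Lemma A1 for $A_0$.

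(i) Write $p=\sum_{j\le k}c_j\pi_j$. Lemma A1 gives $|c_j|\le h^{k-j}\|p\|_A/s$ for $j<k$. By (4) and (5),

$$\|p-c_k\pi_k\|_{A_1}\le C\|p\|_A,\qquad\|\pi_k\|_{A_1}\ge2^{-k}s .$$

Hence $|c_k|\le C\|p\|_A/s$. Now use $|\pi_j^{(l)}(x)|\le j!\,(h+|x-t|)^{j-l}$ for $l\le j$.

(ii) Let $p_f$ be the Hermite interpolant of $f$ at the following $k+1$ nodes: $x_0$ twice, and the zeros of $\pi_{k-1}$. Put $e:=f-p_f$. By Rolle's theorem $e^{(k)}$ has a zero. As $p_f^{(k)}$ is constant, $|e^{(k)}|\le\Omega$. Lemma A2, with $x_0$ counted only once, gives the bound on $e''$ and

$$|e(x)|\le\frac{\Omega}{k!}\,|x-x_0|\,|\pi_{k-1}(x)| .$$

By (4) and (5), $\|e\|_A^2\le s^2\Omega^2\,(5+2(9/4)^k)/(k!)^2\le s^2\Omega^2$, since $k\ge3$. ∎

Next we show that the window finds the peak and is asymptotically unaffected by the errors.

**LEMMA 3.2.** *Assume* (S), (N), (D), (T), *and put $H:=h(\theta_n,1)$. Along every $L$-sequence,*

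$$H\xrightarrow{P}0,\qquad\tilde\theta-\theta_n=O_P(H^{5/4}),\qquad t-\theta_n=o_P(h),\qquad\bar h\xrightarrow{P}0 .$$

*The joint law of the sample and $(t,s)$ changes by $o(1)$ in total variation if $(t,s)$ is replaced by*

$$(\theta_n+H^{9/8}U_1,\ s_0e^{\delta_0U_2}).\tag{6}$$

*Proof.* By (D), every neighborhood of $\theta$ contains infinitely many support points. Hence $n^{-1}d_{k-1}(N(\theta,\eta))^2$ has a positive limit for each $\eta>0$. So $h(\theta,1)\xrightarrow{P}0$, and $H\xrightarrow{P}0$ by (2).

Call a cell eligible if it has at least $n^{2/3}$ observations. The squared mean errors of the eligible cells have a sum with expectation at most $n^{-1/3}E\varepsilon^2$. For each $\eta>0$, some cell meeting $[\theta-\eta,\theta+\eta]$ has mass at least a constant times $n^{-1/4}$, and is therefore eligible w.h.p. By (S), $\theta^0\xrightarrow{P}\theta$.

Consider all pairs $(z,r)$ with $r\le1$ a power of two, $z\in r\mathbf Z$, $[z-r,z+r]\subset I$ and $rd_{k-1}(N(z,r))\ge1$. Let $p_{z,r}\in\mathcal P_{k-1}$ be the least squares fit to the errors on $N(z,r)$, and put

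$$\Xi^2:=\sum_{(z,r)}r^{3/2}\|p_{z,r}\|_{N(z,r)}^2 .$$

Given the design, each squared norm has expectation at most $k\sup_IE(\varepsilon^2\mid X=\cdot)$. There are at most $|I|/r$ pairs with a given $r$. Thus $E\Xi^2\le C$.

Since $N(z(x),r(x))\supset N(x,h(x,1))$ and $r(x)\le4(H+|x-\theta_n|)$, the pair $(z(x),r(x))$ occurs in the sum whenever $H$ and $|x-\theta_n|$ are small. By Lemma A1, the errors then contribute at most $C\,r(x)^{k-1}\,\Xi\,r(x)^{-3/4}$ to $D(x)$. By Lemmas A3 and A2, the contribution of $m_n$ differs from $m_n'(x)$ by at most $Cr(x)^{k-1}$. As $k\ge3$,

$$|D(x)-m_n'(x)|\le C(1+\Xi)\,(H^{5/4}+|x-\theta_n|^{5/4}).$$

On $I$, the derivative $m_n'(x)$ has the sign of $\theta_n-x$ and modulus at least $\lambda|x-\theta_n|/3$. So for each $K$ there are $K',\eta>0$ with the following property: if $\Xi\le K$ and $H$ is small, then $D(x)$ has the strict sign of $\theta_n-x$ for $K'H^{5/4}\le|x-\theta_n|\le\eta$.

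In that case $\{D>0\}$ has a boundary point within $K'H^{5/4}$ of $\theta_n$, and none at a distance strictly between $K'H^{5/4}$ and $\eta$. If also $|\theta^0-\theta_n|$ and $K'H^{5/4}$ are below $\eta/3$, it follows that $|\tilde\theta-\theta_n|\le K'H^{5/4}$. This proves the rate of the pilot.

By (2), $h(\tilde\theta,1)/H\xrightarrow{P}1$, and we have $\tilde\theta-\theta_n=o_P(H^{9/8})$. Given the sample, $(t,\log s)$ and its counterpart from (6) are thus uniform on two rectangles whose relative overlap tends to one in probability. This proves the total variation statement. By (2) again, $h\asymp_PH$, so $t-\theta_n=o_P(h)$.

Finally, given $\eta>0$, choose $\eta'>0$ with $\mu\{\eta'<|x-\theta|<\eta\}>0$. W.h.p. all observations in this set are candidates for $A_1$, and their sum of $|X_i-t|^{2k}$ exceeds $s^2$. Hence $\bar h\le2\eta$ w.h.p. ∎

In the remaining proofs we take $(t,s)$ to be given by (6), as Lemma 3.2 permits. Then $s$ is bounded away from $0$ and $\infty$, and $A$ is measurable with respect to $\mathcal G:=\sigma(X_1,\dots,X_n,U_1,U_2)$. We work on the event that $\bar h^k\le\min(s,1)$ and $[t-\bar h,t+\bar h]\subset I$, which belongs to $\mathcal G$ and occurs w.h.p.

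**LEMMA 3.3.** *Under the assumptions of Lemma* 3.2, *let $x_n$ be nonrandom with $|x_n-t|<h/2$ w.h.p. Then*

$$\tau_1(x_n)\asymp_Pa_n(x_n),\qquad\tau_0(x_n)\asymp_Pb_n(x_n),\qquad\tau_*(x_n)\asymp_Pw_n(x_n).$$

*Proof.* Let $\ell u:=u'(x_n)$ in the first case and $\ell u:=u(x_n)$ in the other two. In the third case, restrict all functions and polynomials below to those with zero slope at $x_n$. We must compare

$$\tau:=\sup\{\ell p:p\in\mathcal P_k,\ \|p\|_A\le1\}\quad\text{and}\quad\omega:=\sup\{\ell u:u\in\mathcal U_n\}.$$

Choose a nonrandom $u\in\mathcal U_n$ with $\ell u\ge\omega/2$. Then $E\|u\|_A^2\le1$. Proposition 3.1 (ii) with $x_0=x_n$ gives

$$\omega/2\le\ell p_u\le\tau(\|u\|_A+2s)=O_P(\tau).$$

For the converse, map $u$ to $(u,u)$ in the product of the space of functions with finite $C^k$ norm and $L^2(\mu)$. Give this product the norm $\max(\|\cdot\|_{C^k},\sqrt n\|\cdot\|_{L^2(\mu)})$. On the image, $\ell$ has norm $\omega$. The Hahn–Banach theorem yields a nonrandom functional $\Lambda$ and a function $\psi$ with

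$$\ell u=\Lambda u+\int\psi u\,d\mu,\qquad\|\Lambda\|+n^{-1/2}\|\psi\|_{L^2(\mu)}=\omega .$$

Let $\|p\|_A\le1$ and $u:=p\,\varphi((\cdot-t)/h)$. Then $u=p$ near $x_n$, and $\|u\|_{C^k}\le C$ by Proposition 3.1 (i). Also $\sum_{i\le n}u(X_i)^2\le1$, because $A_0$ contains the open window. Let $\mu_n$ be the empirical design measure. Using $u(x)=\int_Iu'(y)1_{\{y<x\}}dy$, we obtain

$$|\ell p|\le C\omega+\frac1n\Big(\sum_{i\le n}\psi(X_i)^2\Big)^{1/2}+C\int_I\Big|\int_{(y,\infty)}\psi\,d(\mu_n-\mu)\Big|\,dy .$$

The right-hand side does not depend on $p$, and its expectation is at most $C\omega$. Hence $\tau=O_P(\omega)$. ∎

We can now give the joint limit law. We say that $Z^\circ$ tends to a standard normal vector $G$ *independently of the design* if $E[\Gamma_n(f(Z^\circ)-Ef(G))]\to0$ for all bounded continuous $f$ and all uniformly bounded functions $\Gamma_n$ of $(X_1,\dots,X_n,t,s)$.

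**THEOREM 3.4** (Joint limit law of location and size). *Assume* (S), (N), (D), (T), *and consider an $L$-sequence. Let $\tau_0,\tau_1,\rho$ be evaluated at $\theta_n$. There are random vectors $Z=(Z_1,Z_2)$ and $Z^\circ$ such that $Z^\circ$ tends to the standard normal law on $\mathbf R^2$ independently of the design,*

$$|Z-Z^\circ|\le2Ls/\sigma+o_P(1),$$

*and w.h.p.*

$$\hat\theta-\theta_n=\frac{\sigma\tau_1}{\lambda}Z_1\,(1+o_P(1)),\tag{7}$$

$$\hat M-M_n=\sigma\tau_0\big(\rho Z_1+\sqrt{1-\rho^2}\,Z_2\big)+\frac{\sigma^2\tau_1^2}{2\lambda}Z_1^2\,(1+o_P(1)),\tag{8}$$

$$\Delta(\theta_n,M_n)=\sigma|Z|.\tag{9}$$

*Moreover, $\tau_1\asymp_Pa_n(\theta_n)$, $\tau_0\asymp_Pb_n(\theta_n)$, $\hat\sigma\xrightarrow{P}\sigma$ and $\hat\lambda:=-\hat m''(\hat\theta)\xrightarrow{P}\lambda$. If $\theta_n-\theta=O(a_n)$, then*

$$\hat\theta-\theta_n=O_P(a_n),\qquad\hat M-M_n=O_P(b_n+a_n^2).\tag{10}$$

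*Proof.* Let $p$ be the polynomial of Proposition 3.1 (ii) for $f=m_n$ and $x_0=\theta_n$. Here $\Omega\le2L+o_P(1)$, $p(\theta_n)=M_n$ and $p'(\theta_n)=0$. We have $\hat m-p=\langle\xi+\beta,q\rangle$, where

$$\xi:=\sum_{i\in A}\varepsilon_iq(X_i),\qquad\beta:=\sum_{i\in A}(m_n-p)(X_i)\,q(X_i).$$

Bessel's inequality gives $|\beta|\le s\Omega$, and $E(|\xi|^2\mid\mathcal G)\le C$.

Let $e_1,e_2$ be the orthonormal vectors with $q'(\theta_n)=\tau_1e_1$ and $q(\theta_n)=\tau_0(\rho e_1+\sqrt{1-\rho^2}\,e_2)$. Put $Z_j^\circ:=\langle\xi,e_j\rangle/\sigma$ and $Z_j:=\langle\xi+\beta,e_j\rangle/\sigma$. This gives the bound on $Z-Z^\circ$, the identity (9), and

$$\hat m'(\theta_n)=\sigma\tau_1Z_1,\qquad\hat m(\theta_n)-M_n=\sigma\tau_0\big(\rho Z_1+\sqrt{1-\rho^2}\,Z_2\big).\tag{11}$$

Write $\sigma Z^\circ=\sum_{i\in A}v_i\varepsilon_i$. The vectors $v_i\in\mathbf R^2$ are $\mathcal G$-measurable, and $\sum v_iv_i^{\mathsf T}$ is the identity matrix. By Proposition 3.1 (i),

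$$\max_{i\in A}|v_i|\le C\bar h^k\xrightarrow{P}0 .\tag{12}$$

Given $\mathcal G$, the errors $\varepsilon_i$, $i\in A$, are independent, centered and uniformly square integrable. Their variances tend to $\sigma^2$ uniformly. The Lindeberg–Feller theorem, applied conditionally, proves the claim on $Z^\circ$.

Since $|A|\ge s^2/\bar h^{2k}\xrightarrow{P}\infty$, uniform integrability gives $|A|^{-1}\sum_A\varepsilon_i^2\xrightarrow{P}\sigma^2$. As $\|\hat m-m_n\|_A=O_P(1)$, we get $\hat\sigma\xrightarrow{P}\sigma$.

The two parts of Proposition 3.1 show that $\hat m''-m_n''=O_P(h^{k-2})$ uniformly on the window. Hence

$$\sup_{|x-t|\le h}|\hat m''(x)+\lambda|\xrightarrow{P}0 .\tag{13}$$

Both $\hat m'(\theta_n)=O_P(h^{k-1})$ and $\theta_n-t$ are $o_P(h)$. So w.h.p. $\hat m'$ has exactly one zero in the window, namely $\hat\theta$. The mean value theorem and (11) give (7). Taylor expansion about $\hat\theta$ gives $\hat M-\hat m(\theta_n)=\frac\lambda2(\hat\theta-\theta_n)^2(1+o_P(1))$, and (8) follows.

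The orders of $\tau_0$ and $\tau_1$ come from Lemma 3.3. Finally, $|u''|\le1$ for $u\in\mathcal U_n$ implies

$$|a_n(x)-a_n|\le|x-\theta|,\qquad b_n(x)\le b_n+a_n|x-\theta|+|x-\theta|^2,\tag{14}$$

which yields (10). ∎

**COROLLARY 3.5** (Joint asymptotic normality – the exact condition). *Assume* (S), (N), (D), (T) *and $m_n=m$. Let $\hat\tau_0,\hat\tau_1,\hat\rho$ be the values of $\tau_0,\tau_1,\rho$ at $\hat\theta$. Then*

$$\frac{\hat\lambda(\hat\theta-\theta)}{\hat\sigma\hat\tau_1}=Z_1+o_P(1)\xrightarrow{\mathcal L}N(0,1).$$

*The ratio $(\hat M-m(\theta))/(\sigma\tau_0(\theta))$ tends to $N(0,1)$ if and only if $a_n^2=o(b_n)$. In that case*

$$\frac{\hat M-m(\theta)}{\hat\sigma\hat\tau_0}=\hat\rho Z_1+\sqrt{1-\hat\rho^2}\,Z_2+o_P(1),\qquad\hat\rho-\rho(\theta)\xrightarrow{P}0 .$$

*If instead $b_n=o(a_n^2)$, then $2\hat\lambda(\hat M-m(\theta))/(\hat\sigma\hat\tau_1)^2=Z_1^2+o_P(1)\xrightarrow{\mathcal L}\chi_1^2$.*

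*Proof.* By Proposition 3.1 (i),

$$|q'(x)-q'(\theta)|\le Ch^{k-2}|x-\theta|\qquad(|x-t|\le h).\tag{15}$$

Thus $|q'(\hat\theta)-q'(\theta)|=o_P(a_n)$ and $|q(\hat\theta)-q(\theta)|=O_P(a_n^2)$. Together with Theorem 3.4, this proves everything except the "only if" part.

By (8), the ratio in question equals $W_n+Q_n$. Here $W_n\xrightarrow{\mathcal L}N(0,1)$, $Q_n\ge0$ w.h.p., and $Q_n\asymp_Pa_n^2/b_n$. If the sum also tends to $N(0,1)$, then $E[\arctan(W_n+Q_n)-\arctan W_n]\to0$. This forces $Q_n\xrightarrow{P}0$, so $a_n^2=o(b_n)$. ∎

For regular designs the limit can be written out. Let $\nu$ be the minimum of $\int_{-1}^1p^2$ over monic $p$ of degree $k-1$. Define $\zeta>2$ by $2\int_2^\zeta z^{2k}dz=\nu$, and put $W:=\{|z|\le1\}\cup\{2\le|z|\le\zeta\}$. Let $\gamma_0,\gamma_1$ be the first two diagonal entries of the inverse of $(\int_Wz^{i+j}dz)_{0\le i,j\le k}$.

**COROLLARY 3.6** (Asymptotic normality and independence – designs differentiable at one point). *Assume* (S), (N), (T) *and $m_n=m$. Let the distribution function of $X$ have a derivative $g\in(0,\infty)$ at $\theta$. Then $ng\nu h^{2k+1}/s^2\xrightarrow{P}1$ and*

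$$\begin{pmatrix}\sqrt{nh^3}\,(\hat\theta-\theta)\\ \sqrt{nh}\,(\hat M-m(\theta))\end{pmatrix}\xrightarrow{\mathcal L}N\left(0,\ \frac{\sigma^2}{g}\begin{pmatrix}\gamma_1/\lambda^2&0\\0&\gamma_0\end{pmatrix}\right).$$

*Here the uniform integrability in* (N) *may be replaced by $E|\varepsilon|^{2+\kappa}<\infty$ for some $\kappa>1/k$.*

*Proof.* Condition (D) holds. Put $v:=n^{-1/(2k+1)}$. For an interval $B$, the number of $X_i$ in $\theta+vB$, divided by $ngv$, tends in probability to the length of $B$ by Chebyshev's inequality. By monotonicity this is uniform over the subintervals of a bounded set. Sums of polynomials in $(X_i-\theta)/v$ over such intervals converge accordingly.

In particular, $(rv)^2d_{k-1}(N(\theta,rv))^2\xrightarrow{P}g\nu r^{2k+1}$ for each $r>0$. With (2) and $t-\theta=o_P(h)$, this gives the claim on $h$. The rule for $A_1$ then gives $\bar h/h\xrightarrow{P}\zeta$. Therefore

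$$\frac1{ngh}\sum_{i\in A}\Big(\frac{X_i-\theta}h\Big)^j\xrightarrow{P}\int_Wz^jdz\qquad(0\le j\le2k).$$

At $\theta$ we obtain $ngh\tau_0^2\xrightarrow{P}\gamma_0$ and $ngh^3\tau_1^2\xrightarrow{P}\gamma_1$. The symmetry of $W$ gives $\rho\xrightarrow{P}0$, and $\tau_1^2/\tau_0=O_P(h^{k-2})$. Now apply (7) and (8).

Uniform integrability served three purposes. It bounded the conditional variance on $I$, which also follows from continuity at $\theta$ after shrinking $I$. It gave Lindeberg's condition, and it gave the law of large numbers for the $\varepsilon_i^2$. Here $|A|\asymp_Pnv=v^{-2k}$, and the bound (12) is $O_P(v^k)$. So the last two follow by truncation from

$$\frac1{nv}\sum_{i\le n}E\varepsilon_i^21_{\{|\varepsilon_i|>\eta v^{-k}\}}\le\eta^{-\kappa}v^{k\kappa-1}E|\varepsilon|^{2+\kappa}\to0\qquad(\eta>0).\qquad∎$$

Conditions (10) and (11) of Ziegler (2004) imply this moment condition for $k=3$. Thus Corollary 3.6 applies to every model with $\sigma>0$ covered by his Corollary 3.10.

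We return to general designs. By (9), inference on the pair does not require knowing which case of Corollary 3.5 occurs.

**THEOREM 3.7** (Simultaneous confidence region). *Assume* (S), (N), (D), (T).

(i) *Along every $L$-sequence, $\liminf_nP((\theta_n,M_n)\in\mathcal R_L)\ge1-\alpha$. For $L=0$ the probability tends to $1-\alpha$.*

(ii) *Let $m_n=m$ and $L\ge0$. The projections of $\mathcal R_L$ on the two axes have diameters $O_P(a_n)$ and $O_P(b_n+a_n^2)$. The area of $\mathcal R_L$ is $O_P(V_n)$.*

*Proof.* Part (i) follows from Theorem 3.4, since $P(\chi_2^2\le2\log(1/\alpha))=1-\alpha$.

Let $\chi=O_P(1)$ be the critical value in (3). For $(x,y)\in\mathcal R_L$,

$$|\hat m'(x)|\le\chi\tau_1(x),\qquad|\hat m(x)-y|\le\chi\tau_0(x).$$

By (13) and (15), the first inequality implies w.h.p.

$$\tfrac\lambda2|x-\theta|\le|\hat m'(\theta)|+\chi\tau_1(\theta)+C\chi h^{k-2}|x-\theta| .$$

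So $x-\theta=O_P(a_n)$ uniformly over $\mathcal R_L$. For such $x$, we have $\tau_0(x)=O_P(b_n+a_n^2)$ by (15) and $\hat m(x)-\hat M=O_P(a_n^2)$ by (13). This proves the bounds on the projections.

The vertical section of $\mathcal R_L$ at $x$ has length at most $2\chi\tau_*(x)$. Fix $K\ge1$ and $c\in(0,1]$. Cut $[\theta-ca_n,\theta+ca_n]$ into $8k+1$ equal intervals, and let $I_0,\dots,I_{4k}$ be the first, third, fifth, and so on. Choose nonrandom $x_l\in I_l$ with $w_n(x_l)\le2\inf_{I_l}w_n$.

Since $a_n=O_P(h^{k-1})$, Lemma 3.3 applies to all points within $Ka_n$ of $\theta$. By (15), $\tau_1(x)/\tau_1(\theta)\xrightarrow{P}1$ uniformly over these points. The function $\tau_*^2\tau_1^2=\det\Sigma$ is a polynomial of degree at most $4k$. Lagrange interpolation at the $x_l$ therefore gives, w.h.p.,

$$\sup_{|x-\theta|\le Ka_n}\tau_*(x)\le C\max_l\tau_*(x_l)=O_P\Big(\max_l\inf_{I_l}w_n\Big),\tag{16}$$

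where $C$ depends only on $k,K,c$. The right-hand side is $O_P(V_n/a_n)$. As $K$ is arbitrary, integration over $x$ proves the bound on the area. ∎

Apply Lemma 3.3 at a point of $[\theta-a_n,\theta+a_n]$ where $w_n\ge V_n/(2a_n)$. Together with (16), this gives the following deterministic bound for every fixed $c\in(0,1]$:

$$V_n=O\Big(\max_l|I_l|\inf_{I_l}w_n\Big).\tag{17}$$

The last theorem shows that (D), the rates (10) and the area $V_n$ cannot be improved. The competing procedures may be randomized and may use knowledge of $\mu$, $m$ and $\sigma$. Part (iii) uses the Fubini argument of Pratt (1961).

**THEOREM 3.8** (Lower bounds for each design). *Assume* (S).

(i) *If* (D) *fails, there are arbitrarily small $C^k$ perturbations of $m$ that satisfy* (S) *and give the same law of $(X,Y)$, but change both the location and the size of the peak.*

*Now assume* (D), *let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$, and fix $L>0$ and $0<\alpha<1$. Then there is a $c_0>0$ with the following properties.*

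(ii) *There is an $L$-sequence with $\theta_n-\theta=O(a_n)$ such that, for large $n$, every estimator of the location errs by at least $c_0a_n$ with probability at least $1/4$, under $m$ or under $m_n$. The same holds for the size with $c_0(b_n+a_n^2)$.*

(iii) *Let $\mathcal R_n^*$ be jointly measurable confidence regions with $\liminf_nP((\theta_n,M_n)\in\mathcal R_n^*)\ge1-\alpha$ along every $L$-sequence. Then, under $m$,*

$$\liminf_nP(\operatorname{area}\mathcal R_n^*\ge c_0V_n)\ge(1-\alpha)/6 .$$

*Proof.* (i) Let $\mu\{0<|x-\theta|<\eta\}=0$, and add a small multiple of $(x-\theta)\varphi((x-\theta)/\eta)$ to $m$. This changes $m$ only on a $\mu$-null set. It keeps the value at $\theta$ and makes the slope there nonzero, so the peak moves and rises.

For (ii) and (iii) we first localize $\mathcal U_n$. By the Arzelà–Ascoli theorem, any sequence $u_n\in\mathcal U_n$ is relatively compact in $C^{k-1}(I)$. Every limit point vanishes on the support of $\mu$ inside $I$. By (D) and Rolle's theorem, its derivatives of order less than $k$ vanish at $\theta$. Hence there are $r_n\to0$ with $|u^{(j)}(\theta)|\le r_n^{k-j}$ for all $u\in\mathcal U_n$ and $j<k$. In particular, $a_n=o(r_n)$.

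Put $\tilde u:=u\,\varphi((\cdot-\theta)/r_n)$. Taylor's formula gives $\|\tilde u^{(j)}\|_\infty\le Cr_n^{k-j}$ for $j\le k$. Choose $\delta>0$ with $C\delta\le L$ and $\delta\le\sigma(1-\alpha)$, and let

$$\mathcal F_n:=\{m+\delta\tilde u:u\in\mathcal U_n\}.$$

Any choice of $m_n\in\mathcal F_n$ is an $L$-sequence. The laws of the sample under $m$ and under $f\in\mathcal F_n$ have Kullback–Leibler divergence at most $\delta^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $(1-\alpha)/2$.

(ii) The set $\mathcal U_n$ is convex and symmetric. Choose $u_1,u_2\in\mathcal U_n$ with $u_1(\theta)\ge b_n/2$, $|u_2'(\theta)|\ge a_n/2$ and $u_2(\theta)\ge0$. Then $u:=(u_1+4u_2)/5$ satisfies $u(\theta)\ge b_n/10$ and $|u'(\theta)|\ge a_n/5$. For $m_n:=m+\delta\tilde u$, Taylor expansion gives

$$\theta_n-\theta\sim\frac{\delta u'(\theta)}\lambda,\qquad M_n-m(\theta)=\delta u(\theta)+\frac{\delta^2u'(\theta)^2}{2\lambda}(1+o(1)).$$

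These differences have exact orders $a_n$ and $b_n+a_n^2$. The two error probabilities of any test between $m$ and $m_n$ sum to at least $1/2$, and (ii) follows.

(iii) Let $G_n$ be the Borel set of points that $\mathcal R_n^*$ covers with probability at least $(1-\alpha)/3$ under $m$. The coverage assumption holds along all sequences from $\mathcal F_n$, hence uniformly over $\mathcal F_n$. By the total variation bound, $G_n$ contains the peak of every $f\in\mathcal F_n$ for large $n$.

Put $c:=\min\{1/2,\ \delta/(8\sup_I|m''|)\}$, and let $|x-\theta|\le ca_n$. By (14), $|2m'(x)/\delta|\le a_n/4<a_n(x)$. So some $u_1\in\mathcal U_n$ has $\delta u_1'(x)=-2m'(x)$. For any $u_2\in\mathcal U_n$ with $u_2'(x)=0$, the function

$$f:=m+\delta(\tilde u_1+\tilde u_2)/2\in\mathcal F_n$$

has $f'(x)=0$. Its peak lies in $I$, where it is strictly concave, so the peak is $(x,f(x))$. As $u_2$ varies, $f(x)$ runs through an interval of length $\delta w_n(x)$.

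By Fubini's theorem and (17), $G_n$ has a Borel subset $G_n'$ of area $c_1V_n$, with a constant $c_1>0$. The fraction of $G_n'$ covered by $\mathcal R_n^*$ lies in $[0,1]$ and has expectation at least $(1-\alpha)/3$. It is therefore at least $(1-\alpha)/6$ with probability at least $(1-\alpha)/6$. ∎

**Remarks 3.9.** (i) *Explicit rates.* Suppose that $\mu\{0<|x-\theta|\le r\}\asymp r^\gamma$ as $r\to0$, for some $\gamma>0$. This includes one- or two-sided densities of order $|x-\theta|^{\gamma-1}$, and the Cantor distribution at each point of its support. With $v:=n^{-1/(2k+\gamma)}$,

$$a_n\asymp v^{k-1},\qquad b_n\asymp\begin{cases}v^k&\text{if }\mu\{\theta\}=0,\\ n^{-1/2}&\text{if }\mu\{\theta\}>0.\end{cases}$$

To see this, fix a small $\eta>0$. The $k$ sets $\{\eta^{2j+1}v<|x-\theta|\le\eta^{2j}v\}$, $0\le j<k$, have masses of order $v^\gamma$ and mutual distances of order $v$. For $u\in\mathcal U_n$, each contains a point where $|u|\le Cv^k$. Interpolating the Taylor polynomial of $u$ at these points gives $|u^{(j)}(\theta)|\le Cv^{k-j}$ for $j<k$. An atom gives $|u(\theta)|\le(n\mu\{\theta\})^{-1/2}$. The matching lower bounds come from constants and from small multiples of $v^k\psi((x-\theta)/v)$, with $\psi(z)=\varphi(z)$ or $z\varphi(z)$.

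Without an atom, joint normality therefore holds for every $\gamma$. With an atom, the chi-square term is negligible exactly when $\gamma<2k-4$, and it dominates when $\gamma>2k-4$. In the presence of an atom, expanding $u$ about a zero of $u'$ also gives

$$V_n\le Ca_n(n^{-1/2}+v^{k-2}a_n^2).$$

For $\gamma>2k-4$ this is smaller than the product $a_n(b_n+a_n^2)$ of the two optimal rates by a power of $n$.

(ii) *A version without randomization.* For even $n$, compute $t:=\tilde\theta$ and $s:=S_n$ from the first half of the sample, and compute $h$ and Step 3 from the second half. Then $(t,s)$ is independent of the second half, and only $t-\theta_n=o_P(h)$ has to be checked.

Let $H'$ and $H''$ be the values of $h(\theta_n,1)$ for the two halves, and let $r:=h(\theta_n,2)$ for the full sample. By Lemma A1, an orthonormal basis of $\mathcal P_{k-1}$ on $N(\theta_n,r)$ is bounded there by $Cr^k$. Given the unordered design, its Gram matrix over the first half has mean equal to half the identity, and its entries have variances $O(r^{2k})$. So w.h.p. the first half retains at least half of $d_{k-1}$, whence $H'\le r\le2H''$ by (2). Thus $t-\theta_n=O_P(H'^{\,5/4})=o_P(h)$.

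The moduli for $n$ and $n/2$ differ by a factor of at most $\sqrt2$. All results therefore carry over, with $n/2$ in place of $n$ in Corollary 3.6.

## APPENDIX: POLYNOMIALS ON FINITE SETS

The following facts are classical.

**A1. LEMMA.** *Let $X_i\in[z-r,z+r]$ for $i\in B$. For each $j$ there is a monic $\pi_j$ of degree $j$ with $\|\pi_j\|_B=d_j(B)$ and all zeros in $[z-r,z+r]$. If $rd_{k-1}(B)\ge s$ and $p=\sum_{j\le k}c_j\pi_j$, then*

$$|c_j|\le r^{k-j}\|p\|_B/s\qquad(j<k).$$

*Proof.* Take any minimizer and move each of its complex zeros to the nearest point of the interval. This does not increase its modulus on the interval. A minimizer is orthogonal to all polynomials of lower degree, so $\|p\|_B^2=\sum_jc_j^2d_j(B)^2$. Multiplying $\pi_j$ by $x-z$ shows that $d_{j+1}(B)\le rd_j(B)$. Hence $d_j(B)\ge sr^{j-k}$ for $j<k$. ∎

**A2. LEMMA.** *Let $e$ be $k$ times continuously differentiable on an interval, with $|e^{(k)}|\le\Omega$ and with zeros $z_1,\dots,z_k$, counted with multiplicity. Then*

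$$|e(x)|\le\frac\Omega{k!}\prod_{j=1}^k|x-z_j| .$$

*On a subinterval of length $l$ containing these zeros, $|e^{(j)}|\le l^{k-j}\Omega$ for $j\le k$.*

*Proof.* The first bound is the remainder formula of Hermite interpolation. By Rolle's theorem, each $e^{(j)}$ with $j<k$ has a zero in the subinterval. Successive integration gives the second bound. ∎

**A3. LEMMA** (Jacobi). *If the design contains at least $k$ distinct points, the least squares polynomial of degree $k-1$ is a convex combination of the polynomials that interpolate $k$ observations with distinct design points.*

*Proof.* Apply Cramer's rule to the normal equations, and expand both determinants by the Cauchy–Binet formula. The resulting weights are proportional to squared Vandermonde determinants. ∎

## REFERENCES

[1] A. Akhavan, D. Gogolashvili and A. B. Tsybakov, *Estimating the minimizer and the minimum value of a regression function under passive design*, arXiv:2211.16457 (2022).

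[2] E. Belitser, S. Ghosal and H. van Zanten, *Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function*, Ann. Statist. 40 (2012), pp. 2850–2876.

[3] G. E. P. Box and J. S. Hunter, *A confidence region for the solution of a set of simultaneous equations with an application to experimental design*, Biometrika 41 (1954), pp. 190–199.

[4] T. T. Cai, R. Chen and Y. Zhu, *Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles*, arXiv:2305.00164 (2023).

[5] S. Calonico, M. D. Cattaneo and R. Titiunik, *Robust nonparametric confidence intervals for regression-discontinuity designs*, Econometrica 82 (2014), pp. 2295–2326.

[6] D. L. Donoho, *Statistical estimation and optimal recovery*, Ann. Statist. 22 (1994), pp. 238–270.

[7] M. R. Facer and H.-G. Müller, *Nonparametric estimation of the location of a maximum in a response surface*, J. Multivariate Anal. 87 (2003), pp. 191–217.

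[8] S. Gaïffas, *Convergence rates for pointwise curve estimation with a degenerate design*, Math. Methods Statist. 14 (2005), pp. 1–27.

[9] E. Guerre, *Design adaptive nearest neighbor regression estimation*, J. Multivariate Anal. 75 (2000), pp. 219–244.

[10] P. Hall, J. S. Marron, M. H. Neumann and D. M. Titterington, *Curve estimation when the design density is low*, Ann. Statist. 25 (1997), pp. 756–770.

[11] H.-G. Müller, *Adaptive nonparametric peak estimation*, Ann. Statist. 17 (1989), pp. 1053–1069.

[12] J. W. Pratt, *Length of confidence intervals*, J. Amer. Statist. Assoc. 56 (1961), pp. 549–567.

[13] M. Schafgans and V. Zinde-Walsh, *Multivariate kernel regression in vector and product metric spaces*, arXiv:2601.03750 (2026).

[14] A. B. Tsybakov, *Locally-polynomial algorithms of passive stochastic approximation*, Problems Control Inform. Theory 19 (1990), pp. 181–195.

[15] K. Ziegler, *Adaptive kernel estimation of the mode in a nonparametric random design regression model*, Probab. Math. Statist. 24 (2004), pp. 213–235.
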